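# Time-dependent covariates make nonparametric hazards tractable in high dimensions

Claude

*Autonomous unpublished manuscript*

> Suppose that a Lipschitz hazard depends on time and on $k$ unknown coordinates, or $k$ unknown linear combinations, of $p$ covariates. For static covariates, estimating it is at least as hard as learning noisy parities, for which all known algorithms take time $p^{\Omega(k)}$. We show that this barrier disappears when the covariates vary in time, even though each subject fails at most once. The reason is that selection by survival leaves a squared increment of the hazard in the trajectories of the survivors. From this we obtain an estimator whose running time is a polynomial of degree independent of $k$. It covers Brownian covariates with random intercepts and slopes, and networks of jumping covariates with unknown feedback. It is consistent in the whole range of $p$ where consistency is possible, and it attains the minimax rate $n^{-2/(k+3)}$ for large $k$. No marginal signal is assumed. The barrier returns under covariate-dependent censoring, unknown nonlinear drift, or informative update times.

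## 1. Introduction

Health records and credit files track many variables over time, and the risk of failure may depend on a few of them in a complicated way. Lee, Chen and Ishwaran [16] introduced a boosted nonparametric hazard estimator for such data, later developed into the BoXHED software [18, 26]. In their experiments it picks out the influential covariates from dozens of irrelevant ones. Their theory concerns a fixed finite-dimensional function space. For trees, the exponent in their error bound is at most inversely proportional to the number of cells, which is exponential in the number of covariates.

Kernel, spline and projection estimators [5, 14, 17] have good rates once the relevant covariates are known. Screening methods [11, 13] find them quickly, provided that they have marginal effects. Dimension reduction methods for censored data [21] use moment conditions or nonconvex optimization. To our knowledge, no efficient procedure is known to recover a hazard with unrestricted interactions among a few of many covariates. This paper shows that time-dependence, usually regarded as a complication, makes such a procedure possible.

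### 1.1. Survival framework

Let $X(t)\in\mathbb R^p$, $0\le t\le1$, be the covariate process. Given all the randomness that drives it, the failure time $T$ has survival function

$$W(t)=\exp\Big\{-\int_0^t\lambda(u,X(u))\,du\Big\}.$$

The censoring time $T^c$ is independent of everything else, and $\mathbb P(T^c>1)\ge\kappa$ for a fixed $\kappa\in(0,1]$. Put $\tilde T=T\wedge T^c\wedge1$, $\Delta=1\{T=\tilde T\}$ and $Y(t)=1\{\tilde T\ge t\}$. A subject's record consists of $(\tilde T,\Delta)$ and the trajectory on $[0,\tilde T]$. The continuation of $X$ beyond $\tilde T$ is only a mathematical device. We observe $2n$ independent records.

As in [16], error is measured in the norm $\|\cdot\|_\mu$ of $L^2(\mu)$, where

$$\int f\,d\mu=\mathbb E\int_0^1Y(t)f(t,X(t))\,dt.$$

Deleting the factor $Y(t)$ gives a measure $\mu_0$. If $\lambda\le\Lambda$ then $\kappa e^{-\Lambda}\mu_0\le\mu\le\mu_0$.

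### 1.2. Interactions can be invisible when covariates are static

Let $X$ be uniform on $\{-1,1\}^p$ and let $\lambda(x)=1+a\prod_{j\in S}x_j$, with $|S|=k$ and $0<a<1$. Any set of covariates that omits a member of $S$ is independent of $T$. A greedy tree therefore has no signal to guide its first $k-1$ splits. Section 4 shows that the difficulty is not peculiar to trees.

Now let the covariates change sign at independent random times. Suppose that exactly one change occurs within $S$, at time $\tau$. Averaging over the initial state gives

$$\mathbb P(T>1\mid\tau)=e^{-1}\cosh\{a(2\tau-1)\}.$$

Among survivors, a relevant covariate thus tends to change early or late, while an irrelevant one changes at a uniform time. The covariates can be examined one at a time, whatever the order of the interaction.

### 1.3. Contributions of the paper

Propositions 2 and 3 of Section 2 turn this observation into exact identities for general hazards. They lead to Algorithm 1. Our main result, Theorem 1 of Section 3, is that its output satisfies

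$$\mathbb E\|\hat\lambda-\lambda\|_\mu^2\le C\{n^{-2/(k+3)}+\epsilon_n\}$$

in each of the following settings.

| Covariates | Hazard depends on | $\epsilon_n$ | Cost of finding them |
|---|---|---|---|
| Brownian | $k$ linear combinations | $\{(p+\log n)/n\}^{1/7}$ | $O(n^{8/7}p^2+p^3)$ |
| Brownian | $k$ coordinates | $\{\log(np)/n\}^{1/7}$ | $O(n^{8/7}p)$ |
| Jumping, unknown feedback | $k$ coordinates | $\{\log(np)/n\}^{1/5}$ | $O(n^{11/10}p^4)$ |

The first term is the minimax rate for a statistician who is told the relevant directions. The second vanishes when $p=o(n)$, or $\log p=o(n)$ in the last two rows, and no estimator is uniformly consistent otherwise. Theorem 2 of Section 4 gives $p^{\Omega(k)}$ lower bounds for static covariates and for three natural relaxations of our assumptions.

The closest earlier work is in learning theory. Bshouty et al. [4] showed that sparse Boolean functions are easy to learn from a labelled random walk, and Cornacchia et al. [6] obtained this for stochastic gradient descent. Gaitonde et al. [12] learn higher-order Markov random fields from their dynamics, and we borrow from them the use of short patterns of updates. These methods compare responses at nearby states of one trajectory. Survival data do not contain such pairs of events, because the first failure ends the record. Our identities use survival itself in place of the missing response. For static Gaussian index models, statistical query and low-degree bounds show that efficient methods can need an arbitrarily high power of $p$ samples [7, 8], in contrast with the first row of the table.

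Several ingredients are classical. Selection among survivors is the subject of frailty theory [24], where time-varying covariates are known to aid identification [3]. Integration by parts along loops comes from the theory of reciprocal processes [19]. The gradient outer product goes back to Samarov [20], and a smoothed version was used for learning with queries in [9].

Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2. The hazard estimator

Section 2.1 explains the mechanism without a model for the dynamics. Section 2.2 specifies two models in which it can be quantified. The identities are derived in Section 2.3, and the algorithm is stated in Section 2.4.

### 2.1. A covariate that moves cannot hide

**Proposition 1.** *Let $\lambda$ be bounded and continuous. Suppose that the process $X_j$ is independent of the other coordinates $X_{-j}$ and takes values in $E\subseteq\mathbb R$. Suppose also that every $E$-valued step function is in the support of its law, for convergence in measure on $[0,1]$. If $T\wedge1$ is independent of $X_j$, then for all $y,y'\in E$, almost surely,*

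$$\lambda(t,y,X_{-j}(t))=\lambda(t,y',X_{-j}(t))\quad\text{for almost every }t.$$

*Proof.* Fix $t<1$. For a path $\omega$ put $Z(\omega)=\int_0^t\lambda(u,\omega(u),X_{-j}(u))\,du$. The map $\omega\mapsto\mathbb Ee^{-Z(\omega)}$ is a continuous version of $\mathbb P(T>t\mid X_j=\omega)$, so it is constant on step functions. Along paths that alternate ever faster between $y$ and $y'$, spending equal time at each, $Z(\omega)\to\{Z(y)+Z(y')\}/2$. Hence

$$\mathbb Ee^{-Z(y)}=\mathbb Ee^{-Z(y')}=\mathbb Ee^{-\{Z(y)+Z(y')\}/2}.$$

It follows that $\mathbb E\{e^{-Z(y)/2}-e^{-Z(y')/2}\}^2=0$. Use this for all rational $t$, and differentiate in $t$. ∎

### 2.2. Specifying the hazard and the dynamics

**Assumption 1.** We have $0\le\lambda\le\Lambda$ and $|\lambda(t,x)-\lambda(t',x')|\le L(|t-t'|+|x-x'|)$. Moreover $\lambda(t,x)=\lambda(t,P_*x)$ for an unknown $P_*\in\mathcal P$.

In the *index model*, $\mathcal P$ consists of all orthogonal projections of rank $k$, and we set $\ell=p+\log n$. In the *sparse model*, $\mathcal P$ consists of the coordinate projections of rank $k$. We then write $S$ for the coordinates kept by $P_*$, and set $\ell=\log(np)$.

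**Assumption 2.** One of the following holds.

**(D)** $X(t)=X(0)+Vt+B(t)$, where $B$ is a standard Brownian motion. The vector $(X(0),V)$ is centred Gaussian and independent of $B$. Its covariance is unknown and at most $\kappa^{-1}I$, and $\operatorname{Cov}(X(0)\mid V)\succeq\kappa I$.

**(J)** The model is sparse, $X(t)\in[0,1]^p$, and covariate $j$ is updated at the observed ticks of a Poisson clock of known rate $\rho_j\in[\kappa,1/\kappa]$. Further:

- The clocks are independent of each other and of $(U,X(0))$, where $U$ is an arbitrary unobserved subject effect.
- At a tick, $X_j$ is replaced by a fresh draw from an unknown density $q_j(\cdot\mid U,X_{\mathrm{pa}(j)}(t-))$ with respect to $\nu$, with values in $[\kappa,1/\kappa]$. The unknown set $\mathrm{pa}(j)\ni j$ has at most $d$ elements.
- The probability measure $\nu$ is known. It gives each dyadic interval either no mass or at least $\kappa$ times its length.
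- $X_S(0)$ has a density in $[\kappa^k,\kappa^{-k}]$ with respect to $\nu^k$.

Model (D) is a linear mixed model with Brownian fluctuations, of the type used for biomarkers [10]. In the index model, a well-conditioned diffusion matrix can be read off from the quadratic variation and reduced to $I$ by a change of coordinates.

Model (J) allows continuous or discrete covariates, feedback and latent dependence. It need not be stationary or reversible. The ward census in the simulation of [16] is updated by a discrete version of such a clock.

Throughout, $C$ and $c$ denote positive constants that depend only on $k,\kappa,\Lambda,L$ and, under (J), on $d$. The dependence of $C$ and $1/c$ on $d$ is polynomial, with a degree that does not depend on $k$.

### 2.3. Representations for the selection effect

Divide $(0,1]$ into windows $(s,s+\delta]$, where $\delta$ is a power of two. We write $\sum_s$ for a sum over windows and otherwise suppress $s$.

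Within a window, let $\sigma_1$ equal $1$ on the first quarter, $-1$ on the second, and $0$ elsewhere. Define $\sigma_2$ likewise on the third and fourth quarters. The tents $h_i(t)=\int_0^t\sigma_i$ are nonnegative, live on different halves of the window, and have integral $\delta^2/16$.

Under (D), let $D_i=\int\sigma_i\,dX$. These are second differences of the trajectory. For example, $D_1=2X(s+\delta/4)-X(s)-X(s+\delta/2)$.

**Proposition 2.** *Under (D), with $\nabla$ the gradient in $x$,*

$$\mathbb E\{Y(s+\delta)D_1D_2^\top\}=\iint h_1(t_1)h_2(t_2)\,\mathbb E\{Y(s+\delta)\nabla\lambda(t_1,X(t_1))\nabla\lambda(t_2,X(t_2))^\top\}\,dt_1dt_2.$$

*Proof.* Since $\mathbb E\{Y(s+\delta)\mid X\}=\mathbb P(T^c\ge s+\delta)W(s+\delta)$, we may replace $Y(s+\delta)$ on both sides by $W=W(s+\delta)$. Since $\int\sigma_i=0$, we have $D_i=\int\sigma_i\,dB$. For $a\in\mathbb R^p$ put

$$Z_i(a)=e^{a\cdot D_i-\delta|a|^2/4},\qquad G_i(a)=\int\{\lambda(t,X(t)+ah_i(t))-\lambda(t,X(t))\}\,dt.$$

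By the Cameron–Martin theorem, weighting by $Z_1(a)Z_2(b)$ shifts $X$ by $ah_1+bh_2$. The tents do not overlap, so the shift multiplies $W$ by $e^{-G_1(a)}e^{-G_2(b)}$. Combining the shifts $(a,b)$, $(a,0)$, $(0,b)$ and $(0,0)$ gives

$$\mathbb E[W\{Z_1(a)-1\}\{Z_2(b)-1\}]=\mathbb E[W\{e^{-G_1(a)}-1\}\{e^{-G_2(b)}-1\}].$$

Replace $(a,b)$ by $(\varepsilon a,\varepsilon b)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. As $X(t)$ has a density, the Lipschitz function $\lambda(t,\cdot)$ is almost surely differentiable at $X(t)$. Dominated convergence completes the proof. ∎

Accordingly, under (D) we define

$$M=\delta^{-3}\sum_s\mathbb E\{Y(s+\delta)(D_1D_2^\top+D_2D_1^\top)/2\}.\tag{1}$$

This approximates a multiple of $\int\nabla\lambda\nabla\lambda^\top d\mu$, yet it can be estimated by a plain sample average.

Under (J) we use short excursions. Let $\mathrm{bin}(y)$ be the dyadic interval of length $\delta$ containing $y$. Let $\mathcal E_j$ be the event that clock $j$ ticks exactly once in each half of the window, at times $\tau_1<\tau_2$, and that the successive values $y_0,y_1,y_2$ of $X_j$ satisfy $y_2\in\mathrm{bin}(y_0)$. With $0/0=0$, put

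$$\bar w_j=\frac{1_{\mathcal E_j}}{\delta^3\nu(\mathrm{bin}(y_0))},\qquad w_j=-Y(s+\delta)\,\sigma_1(\tau_1)\sigma_2(\tau_2)\,\bar w_j.$$

Let $\mathbb E_j^\circ$ denote expectation given that no clock other than $j$ ticks in the window.

**Proposition 3.** *Under (J),*

$$\mathbb E_j^\circ w_j=\mathbb E_j^\circ\{Y(s+\delta)\,\bar w_j\,h_1(\tau_1)h_2(\tau_2)\,g_1(\tau_1)g_2(\tau_2)\},$$

*where*

$$g_1(t)=\lambda(t,y_1,X_{-j}(s))-\lambda(t,y_0,X_{-j}(s)),$$

*and $g_2$ is defined in the same way with $y_2$ in place of $y_0$.*

*Proof.* Condition further on $U$, on the covariate history up to $s$, on there being one tick in each half, and on $(y_1,y_2)$. The update densities do not involve the tick times, so $\tau_1$ and $\tau_2$ are independent and uniform on their halves. Up to a factor that does not depend on them,

$$W(s+\delta)=\exp\Big(\int_s^{\tau_1}g_1\Big)\exp\Big(\int_{\tau_2}^{s+\delta}g_2\Big).$$

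Integrate by parts in each $\tau_i$, using $\sigma_i=h_i'$ and the vanishing of $h_i$ at the ends of its half. This replaces $\sigma_1$ by $-h_1g_1$ and $\sigma_2$ by $h_2g_2$. ∎

Since $y_2$ is close to $y_0$, the product $g_1g_2$ is nearly a square. Under (J) we let $M$ be the diagonal matrix with

$$M_{jj}=\sum_s\mathbb E_j^\circ w_j.\tag{2}$$

In both models, the propositions show that

$$M=P_*MP_*.\tag{3}$$

### 2.4. The estimation procedure

The conditioning event in (2) has probability exponentially small in $p\delta$, so we cannot condition on it in the sample. Instead, define the independent mean-zero variables

$$\eta_l=e^{\rho_l\delta}\,1\{\text{clock }l\text{ does not tick in the window}\}-1.$$

For a set $A$ of coordinates with $j\notin A$, let

$$\theta_{jA}=\sum_s\mathbb E\Big(w_j\prod_{l\in A}\eta_l\Big).\tag{4}$$

We shall see that $M_{jj}$ is essentially the sum of a few coefficients $\theta_{jA}$ with $|A|\le3$. The variables averaged in (1) and (4) are observable, because they vanish unless the subject is at risk throughout the window.

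For a projection $P$ of rank $k'\le k$, fix an orthonormal basis $v_1,\dots,v_{k'}$ of its range, using coordinate vectors for a coordinate projection. Cut the range of each of $t,\arctan(v_1\cdot x),\dots,\arctan(v_{k'}\cdot x)$ into $m$ equal intervals. Let $\mathcal F_{P,m}$ be the space of functions that are constant on the resulting cells. It is the span of the regression trees with these split points.

---

**Algorithm 1.** Hazard estimation from survivors' trajectories

1. Split the records into two halves of size $n$. Let $\delta$ be $(\ell/n)^{1/7}$ under (D) and $(\ell/n)^{1/10}$ under (J), rounded up to a power of two and capped at $1$.
2. Compute $\hat M$ from the first half.
   - Under (D), replace the expectation in (1) by a sample average.
   - Under (J), compute the sample versions $\hat\theta_{jA}$ of (4) for $|A|\le3$. Let $\hat M$ be diagonal, with $\hat M_{jj}=\sum_A\hat\theta_{jA}1\{|\hat\theta_{jA}|>2K\delta^2\}$. Here $K=K(\kappa)$ is the constant in (9).
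3. Let $\hat P$ maximize $\operatorname{tr}(P\hat M)$ over $\mathcal P$. That is, keep the $k$ leading eigenvectors in the index model, or the $k$ largest diagonal entries in the sparse model.
4. Set $m=\lceil n^{1/(k+3)}\rceil$. On each cell of $\mathcal F_{\hat P,m}$, use the second half to set
$$\hat\lambda=\min\Big\{\Lambda,\ \frac{\text{number of failures in the cell}}{\text{time at risk in the cell}}\Big\},$$
with $\hat\lambda=0$ if the denominator is zero.

---

Step 4 is the truncated maximum likelihood estimator over a span of trees, as in Proposition 1 of [16]. Steps 2 and 3 supply the variables on which to split.

These two steps cost $O(np^2/\delta+p^3)$ operations in the index model. In the sparse model only the diagonal of $\hat M$ is needed, and the cost is $O(np/\delta)$ under (D) and $O(np^4/\delta)$ under (J). Step 4 involves $k$ projected trajectories per subject and $O(n)$ cells.

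## 3. Rates of convergence

Assumptions 1 and 2 are in force in this section. Put

$$\epsilon_n=(\ell/n)^{1/7}\ \text{ under (D)},\qquad\epsilon_n=(\ell/n)^{1/5}\ \text{ under (J)}.$$

The loss never exceeds $\Lambda^2$, so the lemmas need only treat $\epsilon_n\le c$. Then $\epsilon_n$ is of order $\delta$ under (D) and $\delta^2$ under (J).

### 3.1. Strategy for establishing the rates

By (3), $\operatorname{tr}M=\operatorname{tr}(P_*M)$. The choice of $\hat P$ therefore gives

$$\operatorname{tr}\{(I-\hat P)M\}\le2\underbrace{\sup_{P\in\mathcal P}|\operatorname{tr}\{P(\hat M-M)\}|}_{\text{(I)}}.\tag{5}$$

If $\bar\lambda$ is the $L^2(\mu)$-projection of $\lambda$ onto $\mathcal F_{\hat P,m}$, then

$$\|\hat\lambda-\lambda\|_\mu^2=\underbrace{\|\bar\lambda-\lambda\|_\mu^2}_{\text{(II)}}+\underbrace{\|\hat\lambda-\bar\lambda\|_\mu^2}_{\text{(III)}}.\tag{6}$$

The main step is to bound (II) by the left side of (5). This avoids any eigenvalue gap condition: a direction that the algorithm misses has little effect on the hazard.

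### 3.2. Bounding (I) using concentration and locality

**Lemma 1.** *If $\epsilon_n\le c$, then* (I) *is at most $C\epsilon_n$ with probability at least $1-1/n$.*

Under (J), the proof uses the fact that influence rarely travels far through the network within one window. The network itself is never estimated.

### 3.3. Bounding (II) using the selection effect

**Lemma 2.** *Let $\epsilon_n\le c$. Let $P$ be an orthogonal projection of rank at most $k$, which under (J) is a coordinate projection. Then for every $m\ge1$,*

$$\inf_{f\in\mathcal F_{P,m}}\|f-\lambda\|_\mu^2\le C\Big([\operatorname{tr}\{(I-P)M\}]_++\epsilon_n+m^{-2}\Big).$$

The gradient of a Lipschitz hazard need not be continuous, so the two gradients in Proposition 2 need not be close. The proof shows that their conditional means at the midpoint between $t_1$ and $t_2$ are close.

### 3.4. Bounding (III) using second moments

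**Lemma 3.** *The expectation of* (III) *is at most $Cm^{k+1}/n$.*

*Proof.* Condition on the first half of the sample. Fix a cell of $\mu$-measure $a>0$, on which $\bar\lambda$ equals $b$. For one subject, let $F$ indicate an observed failure in the cell and let $O$ be the time at risk in it. Then $F,O\in[0,1]$, $\mathbb EF=ab$ and $\mathbb EO=a$. So $F-bO$ has mean zero and variance at most $(\Lambda+\Lambda^2)a$.

By Chebyshev's inequality, the total time at risk is below $na/2$ with probability at most $4/(na)$. Otherwise $|\hat\lambda-b|\le2|\sum_i(F_i-bO_i)|/(na)$. Hence $a\,\mathbb E(\hat\lambda-b)^2\le(4\Lambda+8\Lambda^2)/n$. Sum over the cells. ∎

The proof also works if $O$ is replaced by the indicator of being at risk in the cell at one uniformly chosen time. Exact occupation times are therefore not needed in Step 4.

### 3.5. Formal statements of the rates

**Theorem 1** (Estimation with unrestricted interactions). *The output of Algorithm 1 satisfies*

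$$\mathbb E\|\hat\lambda-\lambda\|_\mu^2\le C\{n^{-2/(k+3)}+\epsilon_n\}.$$

*In the sparse model, let $\gamma=\min_{j\in S}\inf_f\|\lambda-f\|_\mu^2$, where $f$ ranges over functions of $(t,x_{S\setminus\{j\}})$. If $\gamma\ge C\epsilon_n$, then $\hat P=P_*$ with probability at least $1-1/n$, and the risk is at most $Cn^{-2/(k+3)}$.*

*Proof.* On the event of Lemma 1, inequality (5) and Lemma 2 bound (II) by $C(\epsilon_n+m^{-2})$. The complementary event contributes at most $\Lambda^2/n$. Lemma 3 and (6) give the first claim.

For the second, apply Lemma 2 to the projection onto $S\setminus\{j\}$ and let $m\to\infty$. This gives $M_{jj}\ge c\gamma-\epsilon_n>0$ for $j\in S$, while $M_{jj}=0$ otherwise. If $\gamma/\epsilon_n$ is large enough, (5) rules out $\hat P\ne P_*$ on the event of Lemma 1. When $\hat P=P_*$, Assumption 1 and the cell approximation (11) in the Appendix bound (II) by $Cm^{-2}$. ∎

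The following standard lower bound provides the benchmark.

**Proposition 4** (Information bound). *Let $\ell_0=p$ in the index model and $\ell_0=\log p$ in the sparse model. Under (D), or under (J) with $\nu$ Lebesgue measure, every estimator has worst-case risk at least*

$$c\{n^{-2/(k+3)}+\min(1,\ell_0/n)\}.$$

**Remark 1.** For every fixed $k$, Algorithm 1 is uniformly consistent whenever any estimator is. It attains the minimax rate, without logarithmic factors, if $\ell\le n^{(k-11)/(k+3)}$ under (D) or $\ell\le n^{(k-7)/(k+3)}$ under (J). These conditions require $k\ge12$ and $k\ge8$ respectively. In the sparse model, the second part of Theorem 1 gives the rate $n^{-2/(k+3)}$ for every $k$ when no relevant covariate is very weak. The quantity $\gamma$ measures total effects, and it is positive for the pure interaction of Section 1.2.

**Remark 2.** Under (J) one may take $d=p$, so that each update depends arbitrarily on all covariates. Since $C$ is polynomial in $d$, consistency then holds with $n=p^{O(1)}$ subjects. The exponent does not depend on $k$.

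## 4. When the barrier returns

We now show that Theorem 1 separates time-dependent from static covariates, and that its structural assumptions cannot simply be dropped. Consider the following four settings.

- **(a)** The covariates are static and standard Gaussian.
- **(b)** Model (D) holds, but the censoring hazard depends on $X(t)$.
- **(c)** The covariates follow a Brownian motion with an unknown smooth bounded drift. The initial density is within constant factors of the standard Gaussian.
- **(d)** Model (J) holds with binary covariates and $d=k$, but the clock rates depend on $X(t)$ by a relative amount $O(1/k)$.

A *statistical query* algorithm [15] sees the data only through expectations of $[-1,1]$-valued functions of a record, each supplied with an arbitrary error of at most $\tau$.

In the *noisy parity* problem, one must find an unknown $k$-set $S$ from examples $(\xi,y)$. Here $\xi$ is uniform on $\{-1,1\}^p$, and $y$ is $\prod_{j\in S}\xi_j$ with its sign reversed independently with probability $1/4$. The known algorithms take time $p^{\Omega(k)}$; see [23].

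**Theorem 2** (Computational barrier). *In each of the settings (a)–(d) there is a family of models indexed by the $k$-sets $S$, with hazards $\lambda_S(t,x_S)\in[1/2,3/2]$ whose Lipschitz constant depends only on $k$, and a constant $c_k>0$, such that the following holds. Call an algorithm accurate if, for every $S$, it achieves $\|\hat\lambda-\lambda_S\|_\mu^2\le c_k$ with probability at least $2/3$.*

1. *An accurate statistical query algorithm makes at least $4\tau^2\{\tfrac23\binom pk-1\}$ queries.*
2. *An accurate algorithm that uses $n$ records solves noisy parity with probability at least $1/2$. The reduction calls it once and evaluates its output $O(p\log p)$ times. In expectation it uses $2n$ examples and simulates $2np$ scalar trajectories.*

In (c) and (d), the dynamics are a Doob transform chosen to cancel the selection effect exactly. The trajectory then carries no information beyond its endpoint.

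## 5. Discussion

Motion of the covariates changes the computational complexity of hazard estimation. The statistics (1) and (4) could be used to propose splitting variables for a boosted estimator, including variables that offer no immediate gain in likelihood. We have not studied their finite-sample behaviour.

Some questions remain open. We do not know the best exponents in $\epsilon_n$ for polynomial-time estimators, and our uniform bound does not match the minimax rate for small $k$. It would also be useful to identify the classes of unknown drifts, between (D) and setting (c), for which estimation remains tractable.

## APPENDIX: PROOFS

We use the inequalities of Bernstein, Pinsker and Efron–Stein, and the Gaussian Poincaré and logarithmic Sobolev inequalities [2, 25]. We also use the elementary bound

$$a\cdot b\ge\tfrac12|e|^2-\tfrac32\big(|a-e|^2+|b-e|^2\big)\tag{7}$$

for vectors $a,b,e$, which follows by expanding around $e$.

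### Proof of Lemma 1

**Model (D).** For a unit vector $v$, the quantity $v^\top\hat Mv$ is an average of $n$ copies of

$$\zeta=\delta^{-3}\sum_sY(s+\delta)(v\cdot D_1)(v\cdot D_2).$$

The variables $v\cdot D_i$, over all windows, are independent $N(0,\delta/2)$. Since $Y$ is a nonincreasing indicator,

$$|\zeta|\le\tfrac12\delta^{-2}\max_{N\le1/\delta}\Big|\sum_{i\le N}\xi_i\xi_i'\Big|$$

for independent standard normal $\xi_i,\xi_i'$. By Lévy's maximal inequality, $\zeta$ has sub-exponential norm at most $C\delta^{-5/2}$. Bernstein's inequality gives

$$|v^\top(\hat M-M)v|\le C\delta^{-5/2}\big(\sqrt{x/n}+x/n\big)$$

with probability at least $1-2e^{-x}$. Take $x=C\ell$. In the sparse model, use a union bound over the coordinate vectors. In the index model, use one over a $1/4$-net of the sphere of size at most $9^p$, which controls the operator norm up to a factor $2$. Since $\ell/n\le\delta^7$, we obtain $\text{(I)}\le C\delta$.

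**Model (J).** Given $U$, the covariate history up to $s$ and all clocks, the value $y_2$ falls in $\mathrm{bin}(y_0)$ with probability at most $\nu(\mathrm{bin}(y_0))/\kappa$. Therefore, almost surely,

$$|w_j|\le\bar w_j\le\kappa^{-1}\delta^{-4},\qquad\mathbb E(\bar w_j\mid U,\text{ history up to }s,\text{ clocks other than }j)\le\kappa^{-3}\delta^{-1}.\tag{8}$$

It follows that $\sum_s\bar w_j$ is at most $\kappa^{-1}\delta^{-5}$ and has second moment at most $\kappa^{-4}\delta^{-6}+\kappa^{-6}\delta^{-4}$. Also $|\eta_l|\le1$ for small $\delta$. There are at most $p^4$ pairs $(j,A)$ with $|A|\le3$, and $\ell/n\le\delta^{10}$. Bernstein's inequality and a union bound give a constant $K=K(\kappa)$ such that, with probability at least $1-1/n$,

$$|\hat\theta_{jA}-\theta_{jA}|\le K\delta^2\quad\text{for all such pairs}.\tag{9}$$

Fix $j$. Put $S_0=S\cup\{j\}$ and $S_i=\bigcup_{l\in S_{i-1}}\mathrm{pa}(l)$. Let $S'=S_5\setminus\{j\}$, so that $|S'|\le(k+1)d^5$. Let $\mathcal H$ be the event that at least one of the five layers $S_i\setminus S_{i-1}$ has no tick in the window. The layers are disjoint and exclude $j$, so

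$$\mathbb P(\mathcal H^c)\le(|S'|\delta/\kappa)^5.$$

If layer $i$ has no tick, then every parent of a coordinate in $S_{i-1}$ either belongs to $S_{i-1}$ or stays constant. The coordinates in $S_{i-1}\supseteq S_0$ then evolve in the window without reference to any other clock. Thus the conditional mean of $w_j1_{\mathcal H}$, given the clocks in the window, depends only on the clocks in $S_5$. This has two consequences.

First, silence of the clocks in $S'$ implies $\mathcal H$, and conditioning on the silence of further clocks changes nothing. Hence

$$M_{jj}=\sum_s\mathbb E\Big\{w_j\prod_{l\in S'}(1+\eta_l)\Big\}=\sum_{A\subseteq S'}\theta_{jA}.\tag{10}$$

Second, if $A\not\subseteq S'$ then $\mathbb E(w_j1_{\mathcal H}\prod_{l\in A}\eta_l)=0$. By (8), $|\theta_{jA}|\le C\delta^{-2}\mathbb P(\mathcal H^c)\le C\delta^3$. For small $\delta$, all these coefficients are discarded by the algorithm when (9) holds.

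Finally, $\mathbb E|\eta_l|\le2\delta/\kappa$, so (8) gives $|\theta_{jA}|\le\kappa^{-3}\delta^{-2}(2\delta/\kappa)^{|A|}$. The terms of (10) with $|A|\ge4$ therefore total at most $C\delta^2$ in absolute value. There are at most $(1+|S'|)^3$ other terms, and each is estimated within $3K\delta^2$ after thresholding. Hence $|\hat M_{jj}-M_{jj}|\le C\delta^2$. The parameter $d$ has entered only through fixed powers of $|S'|$. ∎

### Proof of Lemma 2

We first record an approximation property of the cells. Let $g(z)$ be a $C$-Lipschitz function of $z=(v_i\cdot x)_i$ with values in $[0,\Lambda]$. Let $\bar g(z)$ be its value at a fixed point of the cell containing $z$. Then

$$|g(z)-\bar g(z)|\le C(1+|z|^2)/m.\tag{11}$$

This is trivial if $1+|z|^2\ge m/10$. Otherwise, $\arctan$ has slope at least $1/\{3(1+|z|^2)\}$ within distance $1$ of each $z_i$. So the cell extends at most $3\pi(1+|z|^2)/m<1$ from $z$ in each coordinate, which proves (11). The same bound holds for functions that are also Lipschitz in time. In both models $\mathbb E|PX(t)|^4\le C$.

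**Model (J).** At every time, $X_S(t)$ has a density between $c$ and $C$ with respect to $\nu^k$. For the lower bound, consider the event that no clock in $S$ has ticked. For the upper bound, condition on the clocks and reveal first $X(0)$ and then the updated coordinates in the order of their last ticks. Each of the latter has conditional density at most $1/\kappa$.

For $j\in S$ put

$$\iota_j(t)=\iint\{\lambda(t,y,x_{-j})-\lambda(t,x)\}^2\,\nu(dy)\,\nu^k(dx_S).$$

On $\mathcal E_j$, both $g_1(\tau_1)$ and $g_2(\tau_2)$ are within $3L\delta$ of $g_1(s)$. By (7), their product is at least $g_1(s)^2/2-C\delta^2$. Insert this in Proposition 3 and use the following facts.

- The tick times have sub-density $\rho_j^2e^{-\rho_j\delta}$, and $\iint h_1h_2=\delta^4/256$.
- The pair $(X_S(s),y_1)$ has density at least $c$ with respect to $\nu^{k+1}$.
- The return probability divided by $\nu(\mathrm{bin}(y_0))$ lies in $[\kappa,1/\kappa]$.
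- Given the covariate process, $Y(s+\delta)$ has mean in $[\kappa e^{-\Lambda},1]$.

We obtain $\mathbb E_j^\circ w_j\ge c\delta\,\iota_j(s)-C\delta^3$. Within the window, $\iota_j(t)\le2\iota_j(s)+C\delta^2$. Summing over windows,

$$M_{jj}\ge c\int_0^1\iota_j(t)\,dt-C\delta^2.$$

Let $A$ be the set of coordinates in $S$ that $P$ discards. By (3), $\sum_{j\in A}M_{jj}=\operatorname{tr}\{(I-P)M\}$. Let $\tilde\lambda$ be obtained from $\lambda$ by integrating out the coordinates in $A$ against $\nu$. The upper density bound and the Efron–Stein inequality give

$$\|\lambda-\tilde\lambda\|_\mu^2\le C\sum_{j\in A}\int_0^1\iota_j(t)\,dt\le C\big([\operatorname{tr}\{(I-P)M\}]_++\delta^2\big).$$

Since $\tilde\lambda$ is a Lipschitz function of $(t,Px)$, (11) finishes this case.

**Model (D).** Put $Q=I-P$ and $\Gamma_t=\operatorname{Cov}X(t)$. Then $\kappa I\preceq\Gamma_t\preceq CI$, and $\|\Gamma_t-\Gamma_{t'}\|\le C|t-t'|$ in operator norm. Fix $t_1<t_2$ in the two halves of a window, let $r=(t_2-t_1)/2$, and define

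$$\Theta(t_1,t_2)=\mathbb E\{W(t_1)\,Q\nabla\lambda(t_1,X(t_1))\cdot Q\nabla\lambda(t_2,X(t_2))\}.$$

*Step 1: The survivors have a regular density.* We condition on $V$ and work on the $k$-dimensional range of $P_*$. Let $q$ be the conditional density of $P_*X(0)$, and let $R(t)=P_*\{Vt+B(t)\}$. The measure $\mathbb E\{W(t_1);P_*X(t_1)\in\cdot\mid V\}$ has density

$$u(x)=\mathbb E\Big[q(x-R(t_1))\exp\Big\{-\int_0^{t_1}\lambda(t,x-R(t_1)+R(t))\,dt\Big\}\,\Big|\,V\Big].$$

The logarithm of the integrand has gradient of norm at most $|\nabla\log q|+L$. The Gaussian density $q$ has Fisher information at most $k/\kappa$. By the Cauchy–Schwarz inequality,

$$\int|\nabla u|^2/u\le2k/\kappa+2L^2.\tag{12}$$

*Step 2: $\Theta$ is nearly a square.* Let $\phi_r$ be the $N(0,rI)$ density on the range of $P_*$. Put

$$\psi_1(x)=Q\nabla\lambda(t_1,x),\qquad\psi_2(x)=Q\nabla\lambda(t_2,x+2rP_*V),$$

$$u_r=\phi_r*u,\qquad a=\frac{\phi_r*(u\psi_1)}{u_r},\qquad b=\phi_r*\psi_2,\qquad e=\phi_r*\psi_1.$$

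Given $V$, the expectation defining $\Theta$ equals

$$\int u\,\psi_1\cdot(\phi_{2r}*\psi_2)=\int u_r\,a\cdot b.$$

For bounded $f$ we have $|\nabla(\phi_r*f)|\le\|f\|_\infty/\sqrt r$. Applying this to $\lambda(t_2,\cdot+2rP_*V)-\lambda(t_1,\cdot)$ yields

$$|b-e|\le2L\sqrt r\,(1+|P_*V|).$$

Next, $a(y)$ and $e(y)$ are the means of $\psi_1$ under the densities $u(x)\phi_r(y-x)/u_r(y)$ and $\phi_r(y-x)$. By the logarithmic Sobolev inequality, the relative entropy of the first with respect to the second is at most

$$\frac{r}{2u_r(y)}\,\{\phi_r*(|\nabla u|^2/u)\}(y).$$

Since $|\psi_1|\le L$, Pinsker's inequality and (12) give

$$\int u_r|a-e|^2\le L^2r\int|\nabla u|^2/u\le Cr.$$

Now apply (7) and average over $V$, using $\mathbb E|P_*V|^2\le k/\kappa$ and $W\ge e^{-\Lambda}$. Write $f(x)=\{\phi_r*\lambda(t_1,\cdot)\}(P_*x)$, so that $e=Q\nabla f$. With $X'\sim N(0,\Gamma_{t_1}+rI)$, we find a constant $C_0$ such that

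$$\Theta(t_1,t_2)+C_0\delta\ge\tfrac12e^{-\Lambda}\,\mathbb E|Q\nabla f(X')|^2\ge0.\tag{13}$$

*Step 3: Approximation near $t_1$.* Let $g(z)=\mathbb E\{f(X')\mid PX'=z\}$. Given $PX'=z$, the vector $X'$ is Gaussian. Its mean is a linear function of $z$ of norm at most $C$, and its covariance is fixed and at most $CQ$. So $g$ is $C$-Lipschitz with values in $[0,\Lambda]$, and the Poincaré inequality gives

$$\mathbb E\{f(X')-g(PX')\}^2\le C\,\mathbb E|Q\nabla f(X')|^2.$$

Let $|t-t_1|\le\delta+1/m$. Then $|\lambda(t,\cdot)-f|\le C(\sqrt\delta+1/m)$. Couple $X(t)=\Gamma_t^{1/2}\xi$ with $X'=(\Gamma_{t_1}+rI)^{1/2}\xi$, where $\xi$ is standard normal. On matrices $\succeq\kappa I$ the square root is $1/(2\sqrt\kappa)$-Lipschitz in operator norm. As $P$ and $P_*$ have rank at most $k$,

$$\mathbb E|P(X(t)-X')|^2+\mathbb E|P_*(X(t)-X')|^2\le C(\delta+1/m)^2.$$

Combining these bounds with (11) and (13) gives

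$$\mathbb E\{\lambda(t,X(t))-\bar g(PX(t))\}^2\le C\{\Theta(t_1,t_2)+C_0\delta\}+C(\delta+m^{-2}).\tag{14}$$

*Step 4: Summing over time.* Let $\vartheta(t)\ge0$ be the infimum of $\Theta(t_1,t_2)+C_0\delta$ over pairs in the window containing $t$. We have $|W(s+\delta)-W(t_1)|\le\Lambda\delta$ and $\mathbb P(T^c\ge s+\delta)\ge\kappa$. Proposition 2 and (1) therefore give

$$\operatorname{tr}(QM)\ge\frac\kappa{256}\int_0^1\vartheta(t)\,dt-C\delta.$$

For each of the $m$ time intervals of the partition, choose a pair $(t_1,t_2)$, from a window meeting the interval, for which $\Theta+C_0\delta$ is within $\delta$ of the minimum of $\vartheta$ on the interval. Use the corresponding $\bar g$ there. This defines a member of $\mathcal F_{P,m}$. By (14), its squared distance from $\lambda$ in $L^2(\mu_0)$ is at most $C(\int\vartheta+\delta+m^{-2})$. Since $\mu\le\mu_0$, the lemma follows. ∎

### Proof of Proposition 4

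Take no censoring. Under (D), take $X(0)\sim N(0,I)$ and $V=0$. Under (J), take independent uniform initial values and updates. The measure $\mu_0$ does not depend on the hazard. For hazards in $[\Lambda/4,\Lambda]$, the Kullback–Leibler divergence between the laws of the sample is

$$2n\int\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}\,d\mu\le Cn\|\lambda-\lambda'\|_{\mu_0}^2.$$

We apply Fano's inequality [22] to perturbations of the constant $\Lambda/2$.

For the first term, place $m^{k+1}$ disjoint Lipschitz bumps of height $c/m$ in $[0,1]^{k+1}$, with $m\asymp n^{1/(k+3)}$. The Varshamov–Gilbert bound supplies $\exp(c'm^{k+1})$ sign patterns at mutual squared distance of order $c^2m^{-2}$. For small $c$, Fano's inequality gives a risk of order at least $m^{-2}$.

For the second term we may assume that $p$ is large, since otherwise the first term dominates. In the sparse model, use the $p$ perturbations $a\sin x_j$. In the index model, use $a\sin(v\cdot x)$ for $e^{cp}$ unit vectors with pairwise inner products at most $1/2$, and note that

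$$\mathbb E\sin(v\cdot X(t))\sin(v'\cdot X(t))=e^{-(1+t)}\sinh\{(1+t)\,v\cdot v'\}.$$

In both cases the mutual squared distances are of order $a^2$. Take $a^2=c\min(1,\ell_0/n)$. ∎

### Proof of Theorem 2

**Construction.** Put $\chi_S(x)=\prod_{j\in S}\varphi(x_j)$, where $\varphi=\sin$ in (a)–(c) and $\varphi(x)=2x-1$ in (d). We define a reference law $\mathbb P_0$ under which the coordinates are independent. They are static standard normals in (a), and Brownian motions started from standard normals in (b) and (c). In (d) they are uniform on $\{0,1\}$ and redrawn uniformly at rate $1$. The failure hazard is $1$. The censoring hazard is $1$ in (b) and $0$ otherwise.

In each setting we construct a law $\mathbb P_S$ for a record such that

$$\frac{d\mathbb P_S}{d\mathbb P_0}=1+r(\tilde T,\Delta)\,\chi_S(X(\tilde T)),\qquad|r|\le\tfrac12,\tag{15}$$

where $r$ does not depend on $S$.

In (a), take $\lambda_S=1+\chi_S/(4-t\chi_S)$. The survival function is $e^{-t}(1-t\chi_S/4)$, so (15) holds with $r=(\Delta-\tilde T)/4$.

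In (b), take $\lambda_S=1+\chi_S/2$ and censoring hazard $1-\chi_S/2$. The total exit rate is constant. So $r=1/2$ on failure, $r=-1/2$ on censoring before time $1$, and $r=0$ otherwise.

In (c) and (d), the generator $\mathcal L$ of the reference dynamics satisfies $\mathcal L\chi_S=-\omega\chi_S$, with $\omega=k/2$ and $\omega=k$ respectively. Set

$$\beta=\frac1{2+2\omega},\qquad H=1+\beta\chi_S,\qquad\lambda_S=1-\frac{\mathcal LH}{H}=1+\frac{\beta\omega\chi_S}{H}.$$

Give $X(0)$ density $H$ relative to its reference law. In (c), use the drift $\nabla\log H$. In (d), let clock $j\in S$ tick at rate $1/H(x)$, and draw the new value $y$ with probability $H(y,x_{-j})/2$. By Girsanov's theorem, in both cases the trajectory on $[0,t]$ has density

$$H(X(t))\exp\Big\{-\int_0^t(\mathcal LH/H)(X(u))\,du\Big\}$$

relative to the reference dynamics. Multiplying by $W(t)\lambda_S^\Delta$ leaves $e^{-t}H\lambda_S^\Delta$, evaluated at $X(t)$. This is (15) with $r=\beta(1+\omega\Delta)$.

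**An accurate estimate determines $S$.** Let $\bar\mu$ be the measure $\mu_0$ of the reference dynamics. The formulas above show that $\mu\ge c\bar\mu$ in all four settings. Reflecting coordinate $j$ so as to reverse the sign of $\varphi(x_j)$ preserves $\bar\mu$. This reflection fixes $\lambda_S$ if $j\notin S$, and moves it by a distance $\alpha_k>0$ in $L^2(\bar\mu)$ if $j\in S$. A function within $\alpha_k/5$ of $\lambda_S$ is moved by at most $2\alpha_k/5$ in the first case and at least $3\alpha_k/5$ in the second. Hence for small $c_k$, an estimate with error at most $c_k$ determines $S$. After truncating the estimate to $[0,2]$, Monte Carlo integration with $O(\log p)$ points per coordinate finds $S$ with probability at least $9/10$.

**Part 1.** We use the orthogonality argument of Blum et al. [1]. The functions $r\chi_S(X(\tilde T))$ are orthogonal in $L^2(\mathbb P_0)$ and have norm at most $1/2$. By Bessel's inequality, the mean of a query under $\mathbb P_S$ differs from its mean under $\mathbb P_0$ by more than $\tau$ for at most $1/(4\tau^2)$ sets $S$.

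Let the oracle return the $\mathbb P_0$-mean whenever this is allowed. Fix the random seed of an algorithm that makes $N$ queries. For all but $N/(4\tau^2)$ sets $S$ it produces the same output, and this output has error at most $c_k$ for at most one of them. Averaging over the seed gives $\frac23\binom pk\le1+N/(4\tau^2)$.

**Part 2.** To simulate a record, draw $(\tilde T,\Delta)$ from $\mathbb P_0$ and compute $r$. Draw noisy parity examples, accepting each with probability $(1+2ry)/2$, until one is accepted. The accepted $\xi$ has density $1+r\prod_{j\in S}\xi_j$ relative to the uniform law.

Then, for each $j$, draw reference trajectories on $[0,\tilde T]$, accepting each with probability $\{1+\xi_j\varphi(X_j(\tilde T))\}/2$, until one is accepted. Every acceptance step has overall probability $1/2$. Relative to $\mathbb P_0$, the resulting record has density

$$2^{-p}\sum_\xi\Big(1+r\prod_{j\in S}\xi_j\Big)\prod_{j=1}^p\{1+\xi_j\varphi(X_j(\tilde T))\}=1+r\chi_S(X(\tilde T)).$$

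Its law is therefore $\mathbb P_S$. Run the algorithm on $n$ such records and recover $S$ as above. ∎
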